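# Layer-wise Sparsified SGD Tunes Its Own Learning Rates on Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** LAGS-SGD applies Top-$k$ sparsification with error compensation to each layer of a network. Its convergence guarantee needs a vanishing step size, yet it is run at compression ratios up to $c=1000$ with the step size of dense training. We ask whether normalization layers make tuning unnecessary. We find an exact conservation law: in every scale-invariant layer, the squared norm of the error-corrected weights minus the squared norm of the residual grows by exactly the energy that communication removes from the residual. We use it to prove convergence for every constant step size. When the layers have comparable gradient noise $\sigma$, the rate is $\tilde O(\sigma/\sqrt T+c^3/T)$ under the aggregation assumption of the original analysis. It improves to $\tilde O(\sigma/\sqrt T+c^2/T)$, without that assumption, for one worker, and for any number of workers after a small extra exchange. The term $c^2/T$ is tight with two layers, whereas one layer costs only $\tilde\Theta(c/T)$. A three-worker cycle shows that the unmodified algorithm needs some assumption on aggregation.

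## 1 INTRODUCTION

Top-$k$ sparsification reduces the traffic of distributed training by sending a few gradient entries and keeping the rest in a residual. Shi, Tang, Wang, Zhao and Chu [1] select these entries separately in each layer, so that communication can overlap with backpropagation. For their algorithm, LAGS-SGD, they bound the average squared gradient by $O(1/\sqrt T+c^3/T)$. Here $c$ is the largest compression ratio and the step size is proportional to $1/\sqrt T$. The sharper analysis of error compensation in [4] needs a step size of order at most $1/c$. The experiments in [1], however, share their hyper-parameters between dense training and $c=1000$.

For dense SGD, normalization is known to remove the need for tuning [6]. The gradient of a normalized layer is orthogonal to its weights, so each step increases the weight norm and lowers the effective learning rate. This argument fails under sparsification. The applied update is a fragment of several old gradients, and it can move the weights toward the origin, where the gradient is unbounded.

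We therefore ask: *does each normalized layer of LAGS-SGD find a suitable learning rate by itself, and what does it cost to leave the step size untuned?* Our contributions are the following.

- We identify a quantity that replaces the weight norm and obeys an exact conservation law.
- We prove convergence for every constant step size and every choice of compression ratios. With comparable noise across layers, the leading term depends on $c$ only through logarithms.
- We determine the cost of not tuning for one worker with exact gradients. Up to logarithms, there is no cost with one layer and a factor of $c$ with two.
- We show that the aggregation assumption of [1] cannot simply be dropped, and we enforce it with a small amount of extra communication.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the upper bounds, Section 5 enforces the assumption, and Section 6 gives the worst-case instances. Section 7 concludes.

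## 2 RELATED WORK

Sparsified SGD with error compensation was analyzed in [2, 3] through an auxiliary uncompressed sequence, which we also use. Stich and Karimireddy [4] obtained the rate $O(\sigma/\sqrt T+c/T)$ for one worker, with a step size tuned to the smoothness, the noise and $c$. Layer-wise compression was studied in [1, 5]. These analyses do not use scale invariance.

Another line of work avoids tuning by changing the optimizer. Subramaniam et al. [9] adapt the step size under interpolation or strong growth. Khirirat et al. [10] and Sadiev et al. [11] use normalized updates with step sizes that decrease with time or with the horizon. Their objectives need not be scale invariant. In Section 4 we keep the optimizer unchanged and use the structure of the objective.

The closest work is that of Arora, Li and Lyu [6], which builds on WNGrad [7] and is developed further in [8]. For dense training with any constant step size, they bound the squared gradient by $\tilde O(1/T)$ without noise and $\tilde O(1/\sqrt T)$ with noise. We borrow their stationarity measure and their idea of charging errors to the logarithmic growth of a norm. To our knowledge, this effect has not been established under sparsification with error compensation.

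## 3 PRELIMINARIES

A parameter vector $v$ consists of $L$ layers $v^{(l)}\in\mathbb R^{d^{(l)}}$. Put $c^{(l)}=d^{(l)}/k^{(l)}$ and $c=\max_l c^{(l)}$. The operator TopK keeps the $k^{(l)}$ entries of largest magnitude in layer $l$, with ties broken by index.

**LAGS-SGD.** Each of $P$ workers forms $a_t^p=\epsilon_t^p+\alpha G^p(v_t)$ from its residual and stochastic gradient. It sends $\mathrm{TopK}(a_t^p)$ and keeps the remainder as $\epsilon^p_{t+1}$. Symbols without $p$ denote averages over workers, and $u_t$ is the average message. Thus

$$a_t=\epsilon_t+\alpha G(v_t),\qquad v_{t+1}=v_t-u_t,\qquad \epsilon_{t+1}=a_t-u_t,\qquad \epsilon_0=0. \tag{1}$$

The error-corrected weights $x_t=v_t-\epsilon_t$ satisfy $x_{t+1}=x_t-\alpha G(v_t)$. Every layer of $v_0$ is nonzero.

**Normalized networks.** Let $\hat v$ be $v$ with each layer scaled to unit length, and let $\mathcal S$ be the set of such vectors. We assume that every sample loss, and hence the objective $f$, depends only on $\hat v$. Differentiation gives

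$$\langle G(v)^{(l)},v^{(l)}\rangle=0,\qquad G(v)^{(l)}=G(\hat v)^{(l)}/\|v^{(l)}\|. \tag{2}$$

This models weights that feed a layer normalization, with other parameters frozen. For batch or weight normalization, each output channel should be treated as its own layer. As in [6], we measure stationarity by $\|\nabla f(\hat v)\|$, which cannot be reduced by inflating the weights.

## 4 SELF-TUNING OF LAYER-WISE SPARSIFICATION

### 4.1 Conservation Law

We omit the superscript $(l)$ when working within one layer. Define

$$N_t=\|x_t\|^2-\|\epsilon_t\|^2,\qquad D_t=\|a_t\|^2-\|\epsilon_{t+1}\|^2 .$$

**Lemma 1.** *In each layer, every $w\perp v_t$ satisfies*

$$\|x_t-w\|^2-\|\epsilon_t+w\|^2=N_t. \tag{3}$$

*Consequently $N_{t+1}=N_t+D_t$. If $P=1$, then $N_{t+1}=N_t+\|u_t\|^2$.*

*Proof.* The two sides of (3) differ by $2\langle x_t+\epsilon_t,w\rangle=0$. Taking $w=\alpha G(v_t)$ gives $\|x_{t+1}\|^2-\|a_t\|^2=N_t$, which is the second claim. If $P=1$, then $u_t$ and $\epsilon_{t+1}$ have disjoint supports. ∎

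The ratio $\alpha/N_t$ will act as the effective learning rate of the layer.

### 4.2 Convergence Analysis

#### 4.2.1 Notations and Assumptions

For all $y,z\in\mathcal S$, we assume

$$\|\nabla f(y)-\nabla f(z)\|\le C\|y-z\|,\qquad |f(z)-f(y)-\langle\nabla f(y),z-y\rangle|\le \tfrac C2\|z-y\|^2. \tag{4}$$

By compactness, every twice continuously differentiable $f$ satisfies (4) for some $C$. Taking $y$ to be a minimizer shows that $\max f-\min f\le 2CL$.

Write $g_t=G(\hat v_t)$ and $h_t=\nabla f(\hat v_t)$, and let $\mathbb E_t$ condition on the history before sampling at step $t$. In each layer we assume

$$\mathbb E_t g_t=h_t,\qquad \|g_t\|\le M,\qquad \nu_t:=\mathbb E_t\|g_t-h_t\|^2\le\sigma^2\le M^2 .$$

The noise is *$\chi$-balanced*, for $\chi\ge1$, if also $\nu_t\ge\sigma^2/\chi$ in every layer at every step. Exact gradients are $1$-balanced with $\sigma=0$.

**Assumption 1.** *In every layer and at every step, $\|\epsilon_{t+1}\|^2\le(1-1/c^{(l)})\|a_t\|^2$.*

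This is Assumption 1 of [1], restricted to the vectors that occur in the run, where it was tested experimentally. It implies $\|a_t\|^2\le cD_t$.

Let $\kappa\in[1,4c]$ be a constant such that $\|u_t\|^2\le\kappa D_t$ in every layer at every step. Since $\|u_t\|\le2\|a_t\|$, one can always take $\kappa=4c$. For $P=1$, Assumption 1 holds automatically and one can take $\kappa=1$.

Let $\eta_+$ and $\eta_-$ be the largest and smallest of the numbers $\alpha/\|v_0^{(l)}\|^2$. The symbols $\lesssim$ and $\tilde O$ hide a deterministic factor that is polynomial in

$$L,\quad C,\quad M,\quad \eta_+,\quad 1/(c\eta_-),\quad \ln(2cT).$$

This factor depends on nothing else, and in particular not on the dimensions, $P$ or $\sigma$.

Dividing weights and residuals by $\sqrt\alpha$ and using (2), **we take $\alpha=1$**. Then $1/N_0\lesssim1$ and $N_0\lesssim c$. In each layer put

$$r_t=\|v_t\|,\qquad \rho_t=\|\epsilon_t\|^2/N_t,\qquad \delta_t=D_t/N_{t+1}.$$

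Step $t$ is *good* for a layer if $\rho_t\le1$, and *bad* otherwise. For the full vectors, put

$$\beta_t=\|\hat v_{t+1}-\hat v_t\|,\qquad \gamma_t=\|\hat x_t-\hat v_t\|,\qquad S=\sum_{t<T}\|h_t\|^2 .$$

#### 4.2.2 Main Results

Assumption 1 is in force throughout this subsection. The proofs apply to any rule, possibly randomized, for choosing $u_t$ in (1) that satisfies it.

**Corollary 1.** *In each layer, $N_t$ is nondecreasing, $v_t\ne0$, and*

$$\sum_{t<T}\delta_t\le\ln\frac{N_T}{N_0}\lesssim1,\qquad \sum_{t\le T}\rho_t\le(c^{(l)}-1)\ln\frac{N_T}{N_0}\lesssim c. \tag{5}$$

*In particular, there are $\tilde O(c)$ bad steps.*

*Proof.* Lemma 1 and $D_t\ge0$ give $N_t\ge N_0>0$. For $w\perp v_t$, the triangle inequality and (3) give

$$r_t\ge\|x_t-w\|-\|\epsilon_t+w\|\ge\frac{N_t}{2\|x_t-w\|}>0. \tag{6}$$

Also $r_t\le2\|x_t\|$ and $\|x_t\|^2=(1+\rho_t)N_t$. Hence

$$\frac{N_t}{4(1+\rho_t)}\le r_t^2\le4(1+\rho_t)N_t. \tag{7}$$

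Assumption 1 gives $\rho_{t+1}\le(c^{(l)}-1)\delta_t$, and $\delta_t=1-N_t/N_{t+1}\le\ln(N_{t+1}/N_t)$.

It remains to bound $N_T$. Since $1+\rho_t\le c$, we have $\|x_{t+1}-x_t\|\le M/r_t\le2M\sqrt{c/N_0}$. Using $N_T\le\|x_T\|^2$, we obtain $\ln(N_T/N_0)\le2\ln(1+2TM\sqrt c/N_0)$. ∎

Thus the relative squared residual of a layer, *summed over the whole run*, is at most its own compression ratio times a logarithm. The next lemma gives three more bounds of this kind.

**Lemma 2.** *On every run,*

$$\sum_{t\le T}\gamma_t^2\lesssim c,\qquad \sum_{t<T}\beta_t(\beta_t+\gamma_{t+1})\lesssim\sqrt{\kappa c},\qquad \sum_{t<T}\frac{\|g_t\|^2}{N_t^2}\lesssim c\ \text{ in each layer}.$$

*Proof.* We use $\|\hat y-\hat z\|\le2\|y-z\|/\|y\|$ within a layer. It gives $\|\hat x_t-\hat v_t\|^2\le4\rho_t$, so the first bound follows from (5). With (7), it also gives

$$\|\hat v_{t+1}-\hat v_t\|\le\frac{2\|u_t\|}{r_{t+1}}\le4\sqrt{\kappa\delta_t(1+\rho_{t+1})}\le4\sqrt{\kappa\delta_t}+4\sqrt{\kappa c}\,\delta_t .$$

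Summing over layers, $\beta_t\le\beta_t'+\beta_t''$ with $\sum_t\beta_t'^2\lesssim\kappa$ and $\sum_t\beta_t''\lesssim\sqrt{\kappa c}$. Since $\beta_t,\gamma_t\le2\sqrt L$,

$$\beta_t(\beta_t+\gamma_{t+1})\lesssim\beta_t'^2+\beta_t'\gamma_{t+1}+\beta_t''.$$

Cauchy–Schwarz and $\kappa\le4c$ prove the second bound.

For the third, only $\tilde O(c)$ steps are bad or have $N_{t+1}>2N_t$, and each contributes at most $M^2/N_0^2$. On the other steps $r_t^2\le8N_t$, so

$$\frac{\|g_t\|^2}{N_t^2}=\frac{r_t^2\|a_t-\epsilon_t\|^2}{N_t^2}\le32c\delta_t+16\rho_t .$$

Now apply (5). ∎

We next locate the effective learning rates. By (2), $X_t=\|x_t\|^2$ satisfies

$$X_{t+1}-X_t=\frac{2\langle\epsilon_t,g_t\rangle}{r_t}+\frac{\|g_t\|^2}{r_t^2}. \tag{8}$$

By (7), $\|\epsilon_t\|/r_t\le2\sqrt{\rho_t(1+\rho_t)}$. Both terms of (8) are therefore $\tilde O(1+\rho_t)$ in absolute value, also with $h_t$ in place of $g_t$. By (5), all bad steps together contribute $\tilde O(c)$. Summing (8) from the last good step $s\le t$, at which $X_s\le2N_t$, gives

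$$X_{t+1}\lesssim N_t+c. \tag{9}$$

**Lemma 3.** *With probability at least $1-1/T$, every layer satisfies, for all $t\le T$,*

$$N_t\lesssim\sigma\sqrt t+\sqrt{cS}+c. \tag{10}$$

*If the noise is $\chi$-balanced, then on the same event*

$$\sigma\sqrt t\lesssim\sqrt{\chi c}\,N_t. \tag{11}$$

*Proof.* Fix a layer. Put $Q_t=\sum_{s<t}\|g_s\|^2$ and $\bar Q_t=\sum_{s<t}(\|h_s\|^2+\nu_s)$. For $z\in[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp((Q_t-2\bar Q_t)/M^2)$ and $\exp((\bar Q_t/2-Q_t)/M^2)$ are supermartingales. By the maximal inequality, except with probability $2/(3LT)$,

$$\bar Q_t/2-M^2\ln(3LT)\le Q_t\le2\bar Q_t+M^2\ln(3LT)\quad\text{for all }t. \tag{12}$$

The martingale $Y_t=\sum_{s<t,\ s\text{ good}}\langle\epsilon_s,g_s-h_s\rangle/r_s$ has increments bounded by the predictable quantities $6M\sqrt{\rho_s}$. Their squares sum to $\tilde O(c)$ on every run. Azuma's maximal inequality gives $\max_t|Y_t|\lesssim\sqrt c$ except with probability $1/(3LT)$. We intersect these events over all layers.

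Fix $t$. We claim that $N_t\lesssim\sqrt{Q_t}+\sqrt{cS}+c$. We may suppose $N_t>\sqrt{Q_t}$. Let $s_0$ be the first step with $N_{s_0}>\sqrt{Q_t}$. Then $X_{s_0}\lesssim\sqrt{Q_t}+c$, by (9) or by $N_0\lesssim c$. Sum (8) from $s_0$ to $t-1$:

- Bad steps contribute $\tilde O(c)$.
- On good steps the first terms contribute $\tilde O\big(\sum_s\sqrt{\rho_s}\|h_s\|+\max_s|Y_s|\big)=\tilde O(\sqrt{cS}+\sqrt c)$.
- On good steps $r_s^2\ge N_s/8>\sqrt{Q_t}/8$, so the second terms contribute at most $8\sqrt{Q_t}$.

Since $N_t\le X_t$, the claim follows. With (12) and $\bar Q_t\le S+\sigma^2t$, it proves (10).

Finally, Lemma 2 and monotonicity give $Q_t\lesssim cN_t^2$. Balanced noise gives $\bar Q_t\ge t\sigma^2/\chi$. Thus (12) proves (11). ∎

The next lemma shows that the gradient moves $\hat x_t$ in a descent direction, up to a noise term, however large the residual is.

**Lemma 4.** *Let $\Delta_t=\hat x_{t+1}-\hat x_t$ and $\mu=\frac18(1+2M\eta_+)^{-3}$. In each layer,*

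$$\|\Delta_t\|\le\frac{2\|g_t\|}{N_t},\qquad \|\mathbb E_t\Delta_t\|\le\frac{2\|h_t\|}{N_t}+\frac{4\nu_t}{N_t^2},$$

$$\langle h_t,\mathbb E_t\Delta_t\rangle\le-\mu\,\mathbf 1_{\{t\text{ good}\}}\frac{\|h_t\|^2}{N_t}+\frac{4\|h_t\|\nu_t}{N_t^2}.$$

*Proof.* Omit $t$. On the hyperplane $v^\perp$, let $\phi(w)$ be the unit vector in the direction of $x-w/r$. Then $\Delta=\phi(g)-\phi(0)$.

The map $y\mapsto y/\|y\|$ has first and second derivatives, in any unit direction, of norm at most $1/\|y\|$ and $2/\|y\|^2$. By (6), those of $\phi$ are at most $2/N$ and $8/N^2$. Taylor's formula at $h$ gives $\|\mathbb E_t\phi(g)-\phi(h)\|\le4\nu/N^2$. The first two bounds follow.

Put $y_s=x-sh/r$. Since $h\perp v$, (3) gives

$$\langle h,y_s\rangle^2=\langle h,\epsilon+sh/r\rangle^2\le\|h\|^2(\|y_s\|^2-N).$$

Therefore

$$\langle h,\phi(0)-\phi(h)\rangle=\int_0^1\frac{\|h\|^2-\langle h,\hat y_s\rangle^2}{r\|y_s\|}\,ds\ge\int_0^1\frac{N\|h\|^2}{r\|y_s\|^3}\,ds\ge0 .$$

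On a good step, (7) gives $r\le\sqrt{8N}$ and $\|y_s\|\le\sqrt{2N}(1+2M\eta_+)$. The last integral is then at least $\mu\|h\|^2/N$. ∎

We now divide the run into periods of nearly constant effective learning rates. Given a stopping time $\tau<T$, let $\tau'$ be the first time at which $N_{\tau'}>2N_\tau$ in some layer, capped at $T$. We call $I=[\tau,\tau')$ a *stage*. Let $N_-$ and $N_+$ be the smallest and largest values of $N_\tau$ over the layers.

**Lemma 5.** *For every stage,*

$$\mathbb E_\tau\sum_{t\in I}\|h_t\|^2\lesssim c+N_+\min\Big\{1+\frac c{N_-},\ \sqrt{\kappa c}+\frac{c\sigma^2}{N_-}\Big\}.$$

*Proof.* Let $\sum$ run over all pairs of a step in $I$ and a layer, and let $\sum'$ run over the good pairs. Put

$$W=\mathbb E_\tau\sum\nolimits'\frac{\|h_t\|^2}{N_t},\qquad Z=\mathbb E_\tau\sum\frac{\|g_t\|^2}{N_t^2}.$$

The left side of the lemma is at most $2N_+W+\tilde O(c)$. We bound $W$ in two ways.

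*First bound.* In one layer, sum (8) over $I$ and take expectations. By (9),

$$\mathbb E_\tau\sum_{t\in I}\frac{\|g_t\|^2}{r_t^2}\lesssim N_\tau+c+\mathbb E_\tau\sum_{t\in I,\ t\text{ good}}\sqrt{\rho_t}\,\|h_t\| .$$

On good steps $N_t^{-2}\le8/(r_t^2N_\tau)$, and bad pairs contribute $\tilde O(c/N_-)$ to $Z$. Divide by $N_\tau$, sum over layers, and apply Cauchy–Schwarz with (5). This gives

$$Z\lesssim1+c/N_-+\sqrt{cW/N_-}.$$

By (4), for the full vectors,

$$\mathbb E_tf(\hat x_{t+1})-f(\hat x_t)\le\langle h_t,\mathbb E_t\Delta_t\rangle+C\gamma_t\|\mathbb E_t\Delta_t\|+\tfrac C2\mathbb E_t\|\Delta_t\|^2 .$$

Sum over $I$. Lemma 4, the inequality $\nu_t\le\mathbb E_t\|g_t\|^2$ and the bounded range of $f$ yield

$$W\lesssim1+Z+\mathbb E_\tau\sum\frac{\gamma_t\|h_t\|}{N_t}\lesssim1+\frac c{N_-}+\sqrt{\frac{cW}{N_-}}.$$

The last step counts the bad pairs and uses Cauchy–Schwarz with Lemma 2 on the good pairs. Hence $W\lesssim1+c/N_-$.

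*Second bound.* Replace $f(\hat x_t)$ by its linear model at $\hat v_t$,

$$\Phi_t=f(\hat v_t)+\langle h_t,\hat x_t-\hat v_t\rangle,$$

whose range has length $\tilde O(1)$. We have the identity

$$\begin{aligned}\Phi_{t+1}-\Phi_t={}&\langle h_t,\Delta_t\rangle+\big[f(\hat v_{t+1})-f(\hat v_t)-\langle h_t,\hat v_{t+1}-\hat v_t\rangle\big]\\&+\langle h_{t+1}-h_t,\hat x_{t+1}-\hat v_{t+1}\rangle .\end{aligned}$$

By (4), the last two terms are together at most $C\beta_t(\beta_t+\gamma_{t+1})$. Lemmas 2 and 4 give

$$W\lesssim\sqrt{\kappa c}+\mathbb E_\tau\sum\frac{\|h_t\|\nu_t}{N_t^2}.$$

Bad pairs contribute $\tilde O(c\sigma^2/N_-)$ to this sum. Good pairs contribute at most

$$\Big(W\,\mathbb E_\tau\sum\frac{\nu_t^2}{N_t^3}\Big)^{1/2}\le\Big(\frac{W\sigma^2Z}{N_-}\Big)^{1/2}.$$

Since $Z\lesssim c$ by Lemma 2, we obtain $W\lesssim\sqrt{\kappa c}+c\sigma^2/N_-$. ∎

**Theorem 1.** *Let $\alpha>0$ be any constant step size, and put $\mathcal R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\hat v_t)\|^2$. Under Assumption 1, the following bounds hold.*

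*(a) In all cases,*
$$\mathcal R_T\lesssim \frac{c\sigma}{\sqrt T}+\frac{c^3}{T}.$$

*(b) If the noise is $\chi$-balanced,*
$$\mathcal R_T\lesssim\frac{\sigma}{\sqrt T}+\frac{(\kappa+\chi)c^2}{T}.$$

*(c) If $L=1$, or if the step size is tuned so that $\eta_+\le1/c$,*
$$\mathcal R_T\lesssim\frac{\sigma}{\sqrt T}+\frac cT.$$

*Proof.* Put $t_0=\lceil\chi c^2\rceil$ in (b), and $t_0=0$ otherwise. Steps before $t_0$ contribute at most $LM^2t_0$ to $S$. Split the remaining steps into consecutive stages. Each stage but the last doubles $N_t$ in some layer, so (5) gives a deterministic bound $\tilde O(1)$ on their number.

For each stage, the conditional expectation in Lemma 5 is at most $LM^2T$. The complement of the event in Lemma 3 therefore contributes at most $LM^2$ to its mean. On that event, we bound $N_+$ by (10). We then sum over stages and use $\mathbb E\sqrt S\le\sqrt{\mathbb ES}$.

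In (a), the minimum in Lemma 5 is $\tilde O(c)$. Thus $\mathbb ES\lesssim c\sigma\sqrt T+c^{3/2}\sqrt{\mathbb ES}+c^2$.

In (c), either $N_+=N_-$ or $N_-\ge c$, so Lemma 5 gives $\tilde O(c+N_+)$. Thus $\mathbb ES\lesssim\sigma\sqrt T+\sqrt{c\,\mathbb ES}+c$.

In (b), (11) and $\tau\ge\chi c^2$ give $c\sigma^2/N_-\lesssim\sqrt c$. The second entry of the minimum is therefore $\tilde O(\sqrt{\kappa c})$. We use that entry for the terms $\sqrt{cS}+c$ of (10). For the remaining term we use the first entry and (11):

$$\sigma\sqrt\tau\,(1+c/N_-)\lesssim\sigma\sqrt T+c\sqrt{\chi c}.$$

Thus $\mathbb ES\lesssim\sigma\sqrt T+(\kappa+\chi)c^2+c\sqrt{\kappa\,\mathbb ES}$.

In each case, solving for $\mathbb ES$ and dividing by $T$ proves the bound. ∎

For bounded $\chi$, part (b) with $\kappa=4c$ recovers the rate of [1] up to logarithms, with no condition on the step size. If the workers sample independently with variance at most $\sigma_1^2$ per layer, then one can take $\sigma=\sigma_1/\sqrt P$, so the leading term has linear speedup. For one layer, part (c) matches the tuned rate of [4] up to logarithms.

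## 5 ENFORCING ASSUMPTION 1 IN THE IMPLEMENTATION

With several workers, Assumption 1 depends on the data. One more exchange per layer enforces it, and this exchange can be pipelined like the first. For a layer with parameters $d$ and $k$, put

$$q=\min\big\{d,\ \max\{2k,\lceil11\ln(LT^2)\rceil\}\big\}.$$

*Projected LAGS-SGD* treats the layer as follows.

1. The workers compute $z=\frac1P\sum_p\mathrm{TopK}(a_t^p)$ as usual.
2. Using shared randomness, they draw a uniformly random $q$-dimensional subspace. Let $U$ be the span of this subspace and $z$.
3. They average the coordinates of $a_t^p$ in a common orthonormal basis of $U$. This is an AllReduce of at most $q+1$ numbers, and it yields the orthogonal projection $u_t$ of $a_t$ onto $U$.
4. They apply $u_t$ and set $\epsilon_{t+1}^p=a_t^p-\mathrm{TopK}(a_t^p)+z-u_t$.

We count only communication here. The dense projection also adds local computation.

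**Corollary 2.** *For any number of workers, Projected LAGS-SGD satisfies Theorem 1 with $\kappa=1$. Neither Assumption 1 nor any similarity between the workers' data is required.*

*Proof.* The averages obey (1). Since $u_t$ is an orthogonal projection of $a_t$, we have $D_t=\|u_t\|^2$.

For $q<d$, a random $q$-dimensional subspace captures at most a fraction $q/(2d)$ of the squared norm of a fixed nonzero vector with probability at most $\exp(\frac q2(\frac12-\ln2))\le e^{-q/11}$ [12, Lemma 2.2]. Hence Assumption 1 holds throughout the run with probability at least $1-1/T$.

Consider the process that uses $u_t=a_t$ in any layer and step where the assumption would fail. Theorem 1 applies to it with $\kappa=1$. The two processes coincide with probability at least $1-1/T$, so their values of $\mathcal R_T$ differ by at most $LM^2/T$. ∎

## 6 WORST-CASE INSTANCES

### 6.1 Failure without Assumption 1

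**Proposition 1.** *With three workers and exact gradients of smooth scale-invariant losses, LAGS-SGD can cycle forever between two non-stationary points.*

*Proof.* Take $L=k=\alpha=1$, $v_0=A=(1,2,0,0)$ and $B=(-1,2,0,0)$. Prescribe the following local gradients.

| | Worker 1 | Workers 2 and 3 |
|---|---|---|
| At $A$ | $(6,-3,1,0)$ | $(-3,\frac32,1,\pm4)$ |
| At $B$ | $(6,3,-1,0)$ | $(-3,-\frac32,-1,0)$ |

Each is orthogonal to its base point, so smooth bump functions on the sphere realize them.

At $A$ the messages are $6e_1$, $4e_4$ and $-4e_4$, and the weights move to $B$. At $B$ the compensated gradients are $6e_1$, $-6e_1$ and $-6e_1$. They are sent completely, and the weights return to $A$ with zero residuals. The average gradient is $\pm e_3$, so $\|\nabla f(\hat v_t)\|^2=5$ for all $t$. ∎

### 6.2 Tightness of the Rates

The term $c/T$ in Theorem 1(c) is necessary for every step size. Take $P=k=1$, $v_0=e_1\in\mathbb R^c$ and $f(v)=\langle w,\hat v\rangle$, where all entries of $w$ equal $c^{-1/2}$. Then $v_t$ has at most $t+1$ nonzero entries, so

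$$\|\nabla f(\hat v_t)\|^2=1-\langle w,\hat v_t\rangle^2\ge1-(t+1)/c .$$

Hence $\mathcal R_T\ge(c-1)/(2T)$ for $T\ge c$. A second layer raises the exponent of $c$.

**Theorem 2.** *There are absolute constants $C$ and $M$ with the following property. For every integer $c\ge12$, there is an instance with two layers of compression ratio $c$, one worker, exact gradients, $\alpha=1$ and unit initial layer norms, on which LAGS-SGD has*

$$\mathcal R_T\ge\frac{c^2}{25600\,T}\qquad\text{for all }T\ge c^2 .$$

The first layer will serve as a clock. It directs the gradient of the second layer to one group of coordinates while TopK is still sending another group.

We prescribe the trajectory and then fit a function to it, as is common in worst-case analysis [14]. We use Wells's extension theorem [13]. Suppose that finitely many points $y_i$ of a Euclidean space carry values $F_i$ and vectors $H_i$ such that, for all $i,j$,

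$$F_j\le F_i+\tfrac12\langle H_i+H_j,y_j-y_i\rangle+\tfrac K4\|y_j-y_i\|^2-\tfrac1{4K}\|H_j-H_i\|^2. \tag{13}$$

Then some $F$ with $K$-Lipschitz gradient has $F(y_i)=F_i$ and $\nabla F(y_i)=H_i$.

*Proof.* All $O(\cdot)$ constants below are absolute. Let $m\ge2$ be the largest power of two with $2m^2+m+2\le c$, and put $n=m^2$. Then $c\le10n$.

The run begins with phases $j=0,\dots,n$ of lengths $\ell_0=1$, $\ell_1=m$ and $\ell_j=n$ for $j\ge2$. These take at most $n^2\le c^2$ steps. Set $z_0=\frac12$. At step $i=0,\dots,\ell_j-1$ of phase $j\ge1$, set $z_t=j+i/\ell_j$. The final step ends at $z=n+1$. The increments of $z_t$ are nonincreasing, and their squares sum to at most $2$.

*Layer 1.* Take dimension $2c$ and $k=2$. For $0\le s\le1$ define

$$\Gamma(j+s)=\cos(\pi s/2)\,e_{j+1}+\sin(\pi s/2)\,e_{j+2}.$$

Considering equal, adjacent and non-adjacent arcs gives

$$\|\Gamma(z)-\Gamma(z')\|\ge\tfrac12\min\{|z-z'|,1\}. \tag{14}$$

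Start at $\Gamma(z_0)$ and put $\omega_t=\frac\pi2(z_{t+1}-z_t)\le\frac\pi4$. Let $h_t^{(1)}$ be $-\|v_t^{(1)}\|^2\tan\omega_t$ times the forward unit tangent of $\Gamma$ at $z_t$. This vector has at most two nonzero entries, so it is sent completely. By induction, $\hat v_t^{(1)}=\Gamma(z_t)$ and $\|v_t^{(1)}\|=\prod_{s<t}\sec\omega_s=O(1)$. In particular $\|h_t^{(1)}\|=O(\omega_t)$.

*Layer 2.* Take dimension $c$ and $k=1$, and write $r_t=\|v_t^{(2)}\|$. One coordinate holds the initial unit weight. Choose disjoint groups of $m+1$, $n$ and $n$ further coordinates.

Let $w_0$ be the constant unit vector on the first group. Choose orthonormal vectors $w_1,\dots,w_n$ with nonzero entries $\pm1/m$, supported on the second group for odd indices and on the third for even indices. Rows of a Hadamard matrix of order $n$ provide them.

Choose $R_j>0$ so that the nonzero entries of $R_jw_j$ have magnitude

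$$\theta_j=m^{-1/2}\big(1-j/(2n)\big).$$

Then $R_0^2\le\frac32$, and $\sqrt m/2\le R_j\le\sqrt m$ for $j\ge1$. In phase $j$ prescribe

$$h_t^{(2)}=A_j\,\mathrm{dist}(z_t,\mathbb Z)\,w_j,$$

where $A_j>0$ is chosen so that the gradients $h_t^{(2)}/r_t$ of the phase sum to $R_jw_j$.

To see that this is well defined, note that phase 0 sends one entry of $R_0w_0$ and leaves $m$. Inductively, phase $j\ge1$ starts with $\ell_j$ residual entries of magnitude $\theta_{j-1}$. The new entries lie on a disjoint support and never exceed $\theta_j<\theta_{j-1}$. The phase therefore sends exactly the old entries, in index order, and leaves $R_jw_j$. In particular, the values $r_t$ in phase $j$ do not depend on $A_j$.

During phase $j\ge1$, the restriction of $v_t^{(2)}$ to the support of $w_j$ is $-\sum R_iw_i$, summed over $1\le i\le j-2$ with $i\equiv j\pmod 2$. Hence $h_t^{(2)}\perp v_t^{(2)}$, which is also clear in phase 0. Moreover,

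$$1+\lfloor(j-1)/2\rfloor\,m/4\le r_t^2\le4jm. \tag{15}$$

The upper bound follows from $r_t\le\sqrt{1+(j-1)m}+\sqrt m$. In phase 1 we also have $r_t\le2$.

The distances $\mathrm{dist}(z_t,\mathbb Z)$ sum to $\ell_j/4$ over phase $j\ge1$. Thus $A_j$ lies between the smallest and largest values of $4R_jr_t/\ell_j$ in that phase. This gives

$$A_j\le8\min\{1,\sqrt{j/m}\}\ \ (j\ge1),\qquad A_j\ge\tfrac12\ \ (j>n/2). \tag{16}$$

Also $A_0=2R_0\le4$. In each of the last $n/2$ phases, at least $n/2$ steps have $\|h_t^{(2)}\|\ge\frac18$. Therefore

$$\sum_t\|h_t\|^2\ge n^2/256\ge c^2/25600.$$

*Fitting the objective.* Let $s\ne t$ be steps of the construction, and put $\zeta=\min\{|z_s-z_t|,1\}$. By (14), $\zeta\le2\|\hat v_s-\hat v_t\|$. We claim that

$$\|h_s-h_t\|=O(\|\hat v_s-\hat v_t\|),\qquad |\langle h_t,\hat v_s-\hat v_t\rangle|=O(\|\hat v_s-\hat v_t\|^2). \tag{17}$$

In layer 1, both gradients have norm $O(\zeta)$, because the increments of $z$ are nonincreasing. This gives its contribution to both estimates. In layer 2, the gradient is a bounded $8$-Lipschitz function of $z$, which completes the first estimate.

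It remains to show $|\langle h_t^{(2)},\hat v_s^{(2)}\rangle|=O(\zeta^2)$. This is immediate if $\zeta\ge\frac12$, and the inner product vanishes if $s$ and $t$ share a phase. Otherwise $t$ lies in a phase $j\ge1$ and $s$ in an adjacent phase. Then:

- An integer lies between $z_s$ and $z_t$, so $\|h_t^{(2)}\|\le A_j\zeta$.
- A step that sends an entry in the support of $w_j$ advances $z$ by $1/n$ and changes $\langle w_j,v^{(2)}\rangle$ by at most $m^{-3/2}$. Hence $|\langle w_j,v_s^{(2)}\rangle|\le\sqrt m\,\zeta$.
- By (15), $r_s\ge\sqrt j/2$.

With (16), the inner product is at most $16\zeta^2$ in absolute value. This proves (17).

By (17), the points $\hat v_t$, with values $0$ and gradients $h_t$, satisfy (13) for an absolute constant $K$. Let $F$ be the extension and put $f(v)=F(\hat v)$. On $\mathcal S$ we have $\|\nabla F\|=O(1)$, and $\nabla f$ is the layer-wise tangential projection of $\nabla F$. Since $\langle y,z-y\rangle=-\frac12\|z-y\|^2$ for unit vectors, (4) and the gradient bound hold with absolute constants.

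Each $h_t$ is tangential, so $\nabla f(\hat v_t)=h_t$. LAGS-SGD on $f$ therefore follows the prescribed trajectory. ∎

On this class of instances, Theorem 1(b) gives $\tilde O(c^2/T)$ for $\alpha=1$, and Theorem 1(c) gives $\tilde O(c/T)$ for $\alpha=1/c$. With two layers, the worst-case cost of leaving the step size untuned is thus a factor of $c$, up to logarithms.

## 7 CONCLUSION

On smooth scale-invariant objectives, layer-wise sparsification with error compensation obeys a conservation law that sets the effective learning rate of each layer. Under Assumption 1, or with the projection of Section 5, every constant step size converges. For one worker with exact gradients, the worst-case average squared gradient is $\tilde\Theta(c/T)$ with one layer and $\tilde\Theta(c^2/T)$ with two, so treating the model as one vector understates the cost.

We have not shown that the factor $\kappa$ or the balanced-noise condition is necessary. Our results also do not cover non-smooth activations, trainable unnormalized parameters, or one TopK selection shared by several separately normalized channels. These extensions would be needed to cover the convolutional networks trained in [1].
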